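# The Limits of Boosting as Bregman Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the corrective boosting algorithm. In each round it projects its distribution, within the probability simplex, onto the hyperplane where the current weak hypothesis has edge zero, and uses the Lagrange multiplier as the vote of that hypothesis. Kivinen and Warmuth asked whether this still boosts when the relative entropy is replaced by another Bregman divergence. We settle the question for divergences generated by $\sum_i\phi(d_i)$, with $\phi$ strictly convex and continuously differentiable on $(0,1]$. On $m\ge3$ examples, confidence-rated hypotheses are boosted if and only if $x\phi'(x)$ is bounded. Otherwise all examples but one can be misclassified in every round after the first, although the edges are nearly $1-1/m$. The Itakura–Saito divergence lies on the threshold. For large $m$ and small edge $\gamma$, it takes $\Theta(m(m+\ln(1/\gamma))/\gamma^2)$ rounds in the worst case. All these divergences boost binary hypotheses, but we construct a smooth, symmetric, non-separable divergence that dominates the relative entropy and fails on nine fixed binary hypotheses.

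## 1 Introduction

A boosting algorithm such as AdaBoost [FS97] keeps a distribution $d_t$ over $m$ training examples and passes it to a *weak learner*. The reply is described by a vector $u_t\in[-1,1]^m$, whose $i$th component is the label of example $i$ times the prediction of the weak hypothesis. General vectors correspond to *confidence-rated* hypotheses [SS99], and vectors in $\{-1,1\}^m$ to *binary* ones. The number $d_t\cdot u_t$ is called the *edge*. The *master hypothesis* is a weighted majority vote of the weak hypotheses.

Kivinen and Warmuth [KW99] derived the choice of the next distribution from the problem

$$d_{t+1}=\operatorname*{argmin}_{d\in P_m}\Delta(d,d_t)\qquad\text{subject to } d\cdot u_t=0,\tag{1.1}$$

where $P_m$ is the probability simplex and $\Delta$ the relative entropy. The multiplier of the constraint is the vote of $u_t$. This *corrective* algorithm coincides with AdaBoost on binary hypotheses. They went on to show that the underlying duality extends to every Bregman divergence [Bre67]

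$$\Delta_F(d',d)=F(d')-F(d)-(d'-d)\cdot\nabla F(d),$$

and left open whether the resulting updates boost. Our purpose is to find how far the boosting property extends. Of the ways they propose for keeping the weights in $P_m$, we take the first, in which $d\in P_m$ remains a constraint of (1.1).

Our main result concerns *separable* generators $F(d)=\sum_i\phi(d_i)$, with $\phi$ strictly convex and continuously differentiable on $(0,1]$. For $m\ge3$, the corrective algorithm boosts confidence-rated hypotheses exactly when

$$\sup_{0<x\le1}x|\phi'(x)|<\infty.\tag{1.2}$$

Thus $\phi$ may be as steep as $-\ln x$, which generates the Itakura–Saito divergence, but no steeper. When (1.2) fails, the training error can stay at $1-1/m$ even though the weak learner always returns the best hypothesis of a fixed compact class. When (1.2) holds, we give an explicit bound on the number of rounds, and we show that its order is exact for Itakura–Saito.

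For the $\beta$-divergences, given by $\phi''(x)=x^{\beta-2}$, we obtain the following picture. The first two rows follow from standard arguments, and the last two are proved here.

| Divergence | Worst-case rounds to zero training error (confidence-rated hypotheses, edges at least $\gamma$) |
|---|---|
| $\beta=1$ (relative entropy) | $O(\ln m/\gamma^2)$ |
| fixed $0<\beta<1$ | $O(m^{1-\beta}/\gamma^2)$ |
| $\beta=0$ (Itakura–Saito) | $\Theta(m(m+\ln(1/\gamma))/\gamma^2)$, for $m\ge50$ and $\gamma\le1/800$ |
| $\beta<0$ | infinite, for $m\ge3$ and $\gamma<1-1/m$ |

The example behind the last row uses arbitrarily small confidences, and we show that every separable generator does boost binary hypotheses. Without separability even this fails. We construct a smooth, permutation-invariant $F$ with $\Delta_F\ge\Delta$ for which the algorithm cycles through four binary hypotheses forever, with training error above $1/6$.

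Other divergences have of course been used for boosting. Lafferty [Laf99] and Collins, Schapire and Singer [CSS02] relate Bregman divergences on unnormalized weights to loss minimization. For algorithms that descend a sum of losses of the margins, Duffy and Helmbold [DH00] give conditions for and against the boosting property, and Telgarsky [Tel12] gives convergence rates. There the distribution is obtained by dividing the weights by their sum, which in general differs from projecting within $P_m$. Nock, Amid and Warmuth [NAW23] use a tempered relative entropy with a different normalization.

The closest positive result is that of Naghibi and Pfister [NP14], who derive boosting algorithms on the simplex from strongly convex generators. Their step sizes are proportional to the edges and hence bounded. The multipliers of exact projections need not be bounded, and our examples exploit this. To our knowledge, it was not known that exact projection within the simplex can fail to boost for a strongly convex generator.

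The cycle in our binary example is in the spirit of Powell's example for coordinate descent [Pow73]. Prescribing a trajectory and then fitting a smooth convex function to it is the method of Bolte and Pauwels [BP22]. Their trajectories are bounded and fail to converge. Ours must keep a constant edge, and therefore travel an infinite total divergence, without improving the master hypothesis.

Section 2 fixes the algorithm. Section 3 gives the counterexample for separable divergences, and Section 4 proves the converse and the tight bound. Binary hypotheses are treated in Section 5. Section 6 shows that replacing the constraint by a loss term repairs both counterexamples. Appendix A contains the calculations for the binary example.

## 2 The projection algorithms

Let $F:P_m\to\mathbf R\cup\{\infty\}$ be convex and lower semicontinuous. In the interior of $P_m$, let it be finite, strictly convex and continuously differentiable. We assume that either these three properties hold on all of $P_m$, or $F$ is *steep*: at each boundary point where $F$ is finite, its derivative towards the interior is $-\infty$. Gradients matter only up to multiples of the all-ones vector $\mathbf 1$. We write $e_i$ for the unit vectors.

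> **Initialize** $d_1=\mathbf 1/m$ and $s_1=0$.
>
> **Repeat** for $t=1,\dots,T$:
>
> - Obtain $u_t$ from the weak learner on input $d_t$.
> - Let $d_{t+1}$ minimize $\Delta_F(d,d_t)$ over all $d\in P_m$ with $d\cdot u_t=0$, and let $\alpha_t$ be a multiplier for this constraint.
> - Set $s_{t+1}=s_t+\alpha_tu_t$.
>
> **Output** the majority vote with weights $\alpha_1,\dots,\alpha_T$.

Figure 1: The corrective algorithm for $\Delta_F$.

The master hypothesis is right on example $i$ if the *margin* $s_{T+1,i}$ is positive, and wrong if it is negative. As in [KW99], we leave aside the degenerate case in which $u_t$ has no negative component. For a positive edge the hyperplane then meets the interior of $P_m$. Hence $d_{t+1}$ exists, is unique, and is interior if $F$ is steep. Among the points of $P_m$ on the hyperplane it is characterized by

$$(\nabla F(d_{t+1})-\nabla F(d_t)+\alpha_tu_t)\cdot(d_*-d_{t+1})\ge0\qquad\text{for all }d_*\in P_m.\tag{2.1}$$

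Taking $d_*=d_t$ shows that $\alpha_t>0$.

A *$\gamma$-run* is an execution in which all edges are at least $\gamma$. We say that $F$ *boosts* if for each $0<\gamma<1$ there is a $T_0$ such that, in every $\gamma$-run, all margins are positive after every round $T\ge T_0$. The *greedy* weak learner for a compact set $U\subseteq[-1,1]^m$ returns a member of $U$ with the largest edge. If some convex combination of members of $U$ is at least $\gamma$ in every component, this learner has edge at least $\gamma$ on every distribution.

Define

$$\rho_F(\gamma)=\inf\{\Delta_F(d',d)\mid \|d'-d\|_1\ge\gamma\},\qquad \Gamma_t=\Delta_F(d_{t+1},d_t)+\alpha_td_{t+1}\cdot u_t .$$

In a $\gamma$-run, $\Gamma_t=\Delta_F(d_{t+1},d_t)\ge\rho_F(\gamma)$. The second term of $\Gamma_t$ is needed only in Section 6.

The next lemma is the usual mirror descent argument. Its second part uses the familiar device of moving the comparison vector into the interior (see, e.g., [DMT26]).

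**Lemma 1** *Assume (2.1) for $t\le T$. Then, for all $d_*\in P_m$,*

$$d_*\cdot s_{T+1}\ge\sum_{t=1}^T\Gamma_t-\Delta_F(d_*,d_1).\tag{2.2}$$

*If also $\sum_t|\alpha_t|\le M\sum_t\Gamma_t$ with $M\ge1$, and $\varepsilon=1/(4M)$, then*

$$s_{T+1,i}\ge\frac12\sum_{t=1}^T\Gamma_t-\Delta_F((1-\varepsilon)e_i+\varepsilon d_1,\,d_1).\tag{2.3}$$

**Proof** We may assume $F(d_*)<\infty$. By the definition of $\Delta_F$, (2.1) reads $\alpha_td_*\cdot u_t\ge\Gamma_t+\Delta_F(d_*,d_{t+1})-\Delta_F(d_*,d_t)$. Summing gives (2.2). For $d_*=(1-\varepsilon)e_i+\varepsilon d_1$ we have $s_{T+1,i}\ge d_*\cdot s_{T+1}-2\varepsilon\sum_t|\alpha_t|$, which gives (2.3). □

By (2.2) with $d_*=e_i$, every bounded $F$ with $\rho_F>0$ boosts. This covers the particular divergences listed in [KW99] and gives the first two rows of the table. For unbounded $F$, the last term of (2.3) is still finite, but (2.3) requires control of the multipliers.

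Now let $F$ be separable, with $\phi(0)$ defined as a limit. Adding an affine function to $\phi$ changes nothing, so we assume $\phi(1)=\phi'(1)=0$. Put

$$g=-\phi',\qquad B=\sup_{0<x\le1}xg(x).$$

Then $g$ is nonnegative and strictly decreasing, and (1.2) says that $B<\infty$.

We always have $\rho_F(\gamma)>0$ here. Indeed, if $\|d'-d\|_1\ge\gamma$, then $|d_i'-d_i|\ge2\tau$ for some $i$, where $\tau=\gamma/(2m)$. Let $x$ be the larger of these two weights. Raising the smaller one to $x-\tau$ only decreases $\Delta_\phi(d'_i,d_i)$, and the result is a positive continuous function of $x\in[2\tau,1]$.

Write $z_{t,i}=g(d_{t,i})$. Condition (2.1) says that, for some $\delta_t$,

$$z_{t+1}\le z_t+\alpha_tu_t-\delta_t\mathbf 1,\quad\text{with equality wherever }d_{t+1,i}>0.\tag{2.4}$$

Taking the dot product with $d_{t+1}$, and summing (2.4) over rounds, we get

$$\delta_t=d_{t+1}\cdot(z_t-z_{t+1}),\qquad s_t\ge z_t+\mu_t\mathbf 1,\quad\text{where }\mu_t=-g(1/m)+\sum_{r<t}\delta_r.\tag{2.5}$$

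The inequality is an equality if all the distributions are interior. These relations can also be read backwards, which lets us design a run by choosing its distributions.

**Lemma 2** *Let $F$ be separable, and let $d_1=\mathbf 1/m,d_2,\dots$ be interior points with $d_{t+1}\ne d_t$. Define $\delta_t$ by (2.5) and put $v_t=z_{t+1}-z_t+\delta_t\mathbf 1$. For any $\alpha_t\ge\|v_t\|_\infty$, the hypotheses $u_t=v_t/\alpha_t$ have positive edges and produce the distributions $d_t$ and the multipliers $\alpha_t$. If $\alpha_t=\|v_t\|_\infty$, then*

$$d_t\cdot u_t\ge\frac{\sum_i|d_{t+1,i}-d_{t,i}|\,|z_{t+1,i}-z_{t,i}|}{2\|z_{t+1}-z_t\|_\infty}.\tag{2.6}$$

**Proof** We have $d_{t+1}\cdot v_t=0$, and (2.4) holds with equality. Since $g$ is decreasing, $d_t\cdot v_t=(d_t-d_{t+1})\cdot(z_{t+1}-z_t)$ is the numerator in (2.6). Finally, $|\delta_t|\le\|z_{t+1}-z_t\|_\infty$. □

## 3 Divergences that do not boost

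By (2.5), lowering one weight to a tiny value $x$ subtracts about $xg(x)$ from the margins of all the other examples. If $B=\infty$, a single round can therefore undo everything achieved before it.

**Theorem 1** *Let $F$ be separable with $B=\infty$, let $m\ge3$, and let $0<\gamma<1-1/m$. There is a compact set $U\subseteq[-1,1]^m$ with the following properties.*

1. *The average of two members of $U$ is at least $1/3$ in every component.*
2. *With the greedy weak learner for $U$, every edge is at least $\gamma$, and after every round $T\ge2$ the master hypothesis misclassifies $m-1$ examples.*

With the same weak learner, the relative entropy gives zero training error in $O(\ln m)$ rounds. The range of $\gamma$ cannot be enlarged, since a hypothesis with edge at least $1-1/m$ on $d_1$ has no negative component.

**Proof of Theorem 1** Fix $p<1$ close to $1$ and a sequence $1>p_2>p_3>\dots>p$. The odds $\omega_t=(1-p_t)/p_t$ are increasing. Put $\lambda_t=(\omega_t+\omega_{t+1})/2$. Let $j_t=1$ for even $t$ and $j_t=2$ for odd $t$.

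Let $d_2$ give weight $p_2$ to example $1$ and equal weights to the others. For $t\ge2$, let $d_{t+1}$ give weight $p_{t+1}$ to example $j_{t+1}$, a small weight $x_t$ to example $j_t$, and equal weights to the remaining $m-2$ examples. We apply Lemma 2.

The vector $v_1$ is orthogonal to $d_2$, has equal components $2,\dots,m$, and has positive edge. It is therefore a positive multiple of

$$u_1=p^2(-\omega_2,1,\dots,1).$$

We choose $x_2,x_3,\dots$ in turn. With $d_1,\dots,d_t$ fixed, let $x_t\to0$ along a sequence on which $x_tg(x_t)\to\infty$. All components of $z_{t+1}$ except the $j_t$th stay bounded. Hence $\delta_t=-x_tg(x_t)+O(1)$, and

$$v_{t,j_t}=g(x_t)(1+o(1)),\qquad v_{t,i}=-x_tg(x_t)(1+o(1))\quad(i\ne j_t).$$

Define $u_t$ and $w_t$ by

$$u_t=p(1+\lambda_tx_t)\frac{v_t}{v_{t,j_t}}=p(e_{j_t}+x_tw_t).$$

Then $w_t$ tends to the vector that is $\lambda_t$ at $j_t$ and $-1$ elsewhere. For all $r\ge2$ of the same parity as $t$, it follows that

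$$d_r\cdot w_t=p_r(\lambda_t-\omega_r)+o(1),$$

uniformly in $r$ and in the choices still to be made. We can therefore fix $x_t$ so that

- (i) $s_{t+1}=s_t+v_t$ is negative in every component except $j_t$;
- (ii) $\|x_tw_t\|_\infty\le(1-p)/t$;
- (iii) for these $r$, $d_r\cdot w_t$ is positive if $r\le t$ and negative if $r>t$;
- (iv) for those with $r<t$, $x_td_r\cdot w_t<x_rd_r\cdot w_r$.

Let $U=\{u_1,u_2,\dots\}\cup\{pe_1,pe_2\}$. By (ii), this is a compact subset of $[-1,1]^m$.

On $d_r$ with $r\ge2$, the edge of $u_r$ exceeds $pp_r>p^2$. By (iii) and (iv), it also exceeds the edges of $pe_{j_r}$ and of the other $u_t$, $t\ge2$, of the same parity. The edge of $u_1$ is at most $p^2$. All remaining members have edge at most $2(1-p)$, which is below $p^2$ for $p$ near $1$.

On $d_1$, the edge of $u_1$ tends to $1-1/m$ as $p\to1$, while all other edges are at most $1/m+1-p$. Also $(u_1+u_2)/2\to\mathbf 1/2$. So for $p$ close enough to $1$, the first claim holds, and the greedy learner returns $u_t$ in round $t$ with edge at least $\gamma$. Now (i) gives the second claim. □

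## 4 Boosting up to the threshold

When $B<\infty$, a round lowers $\mu_t$ by at most $mB$. This can still far exceed the guaranteed progress $\rho_F(\gamma)$. The reason boosting survives is that a long step either raises $\mu_t$ a great deal or makes some large weight tiny. Restoring that weight later raises $\mu_t$ by more than was lost. A truncated potential captures this.

**Theorem 2** *Let $F$ be separable with $B<\infty$. Let $0<\gamma<1$, $0<\rho\le\min\{1,\rho_F(\gamma)/B\}$ and $\Lambda=\ln(8m^2/(\gamma\rho))$. In every $\gamma$-run, all margins are positive after every round*

$$T>2m(m+3+2\Lambda)/\rho .$$

Together, Theorems 1 and 2 prove the characterization (1.2).

**Proof of Theorem 2** Scaling $\phi$ only scales the margins, so assume $B=1$. Put $K=m+2+\Lambda$. If $\phi(0)\le K$, then $\Delta_F(e_i,d_1)=F(e_i)-F(d_1)\le mK$, and (2.2) gives the claim. So assume $\phi(0)>K$.

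Let $\xi:[0,\infty)\to[0,1]$ be the inverse of $g$, extended by zero beyond $g(0)$ if that value is finite. Put $h(z)=\int_0^z\xi$. Then $\xi(z)\le\min\{1,1/z\}$, so $h(z)\le1+\ln z$ for $z\ge1$. Since $h(\infty)=\phi(0)$, there is an $a$ with $h(a)=K$, and $a\ge e^{K-1}\ge2K$. Define

$$A=2ma/\gamma,\qquad R=4mA/\rho=ae^\Lambda,\qquad \widehat h(z)=h(\min\{z,R\}).$$

We have $0\le\widehat h\le K+\Lambda$. The central claim is that the potential $\Psi_t=\mu_t+\sum_i\widehat h(z_{t,i})$ satisfies

$$\Psi_{t+1}-\Psi_t\ge\rho/2.\tag{4.1}$$

Granting (4.1), the theorem follows from (2.5) and $\Psi_1\ge-g(1/m)\ge-m$:

$$s_{T+1,i}\ge\mu_{T+1}\ge T\rho/2-m-m(K+\Lambda)>0.$$

To prove (4.1), drop the index $t$ and put $z'=z+\alpha u-\delta\mathbf 1$. By (2.4), the new weights are $\xi(z_i')$, and $z_{t+1,i}=\min\{z'_i,g(0)\}$. Some weight increases and some weight decreases, so $z'-z$ has components of both signs. Hence $|\delta|\le\alpha$ and $\|z'-z\|_\infty\le2\alpha$. Since $h$ is constant beyond $g(0)$, (2.5) gives

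$$\Psi_{t+1}-\Psi_t=\sum_iE_i,\qquad E_i=\widehat h(z_i')-\widehat h(z_i)-\xi(z_i')(z_i'-z_i).$$

*Case 1: $\alpha\le A$.* With $h$ in place of $\widehat h$, the term $E_i$ would equal $\int_{z_i}^{z'_i}(\xi(y)-\xi(z'_i))\,dy=\Delta_\phi(d_{t+1,i},d_{t,i})$. The function $h-\widehat h$ is $(1/R)$-Lipschitz. Therefore $\sum_iE_i\ge\rho-2mA/R=\rho/2$.

*Case 2: $\alpha>A$ and $\delta\ge\gamma\alpha/2$.* Now $\delta>ma\ge2mK$. The potential grows by at least $\delta-m(K+\Lambda)\ge1$.

*Case 3: $\alpha>A$ and $\delta<\gamma\alpha/2$.* Now $d\cdot(z'-z)=\alpha d\cdot u-\delta>\gamma\alpha/2$, so $d_j(z'_j-z_j)>\gamma\alpha/(2m)$ for some $j$. This implies $z'_j>a$. It also implies $d_j>\gamma/(4m)$, and hence $z_j\le4m/\gamma$. Using $z'_j\xi(z'_j)\le1$, we get

$$E_j\ge K-(1+\ln(4m/\gamma))-1\ge m.$$

For any other $i$ we have $E_i\ge0$ if $z'_i\le z_i$, because $\xi$ is nonincreasing, and $E_i\ge-z'_i\xi(z'_i)\ge-1$ otherwise. Thus $\sum_iE_i\ge1$. □

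For the Itakura–Saito divergence, $\phi(x)=x-1-\ln x$ and $B=1$. Since $\phi''(x)\ge1/x$, we have $\Delta_F\ge\Delta$, and Pinsker's inequality allows $\rho=\gamma^2/2$. Theorem 2 then gives $O(m(m+\ln(1/\gamma))/\gamma^2)$ rounds. Both terms are necessary.

**Theorem 3** *For the Itakura–Saito divergence, $m\ge50$ and $0<\gamma\le1/800$, there is a $\gamma$-run in which the master hypothesis makes a training error after every round*

$$T\le\frac{m(m+\ln(1/\gamma))}{2200\,\gamma^2}.$$

**Proof** We use Lemma 2 with $\alpha_t=\|v_t\|_\infty$. Here

$$z_{t,i}=\frac1{d_{t,i}}-1,\qquad\mu_1=1-m,\qquad\delta_t=\sum_i\Big(\frac{d_{t+1,i}}{d_{t,i}}-1\Big).$$

The run first drives $\mu_t$ down quickly and then lets it recover slowly.

In $d_2$, one *active* example has weight $1/100$. There are $n=\lfloor m/2\rfloor$ *light* and $m-n-3$ *spare* examples, each of weight $1/(4m)$. Two *heavy* examples share the remaining weight equally. Then $\delta_1=0$ and $\|z_2-z_1\|_\infty=3m$. By (2.6), the first edge is at least $3(m-3)/(8m)>\gamma$.

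Let $k_0=\lfloor\log_2(1/(800\gamma))\rfloor$ and $N=k_0+m-n-3$. For $k=1,\dots,N$ we make the following step.

- The light weights are halved, to $x_k=2^{-k}/(4m)$.
- One spare example becomes active.
- The previously active example becomes spare if $k\le k_0$, and light otherwise.
- The heavy examples share the remainder equally.

There are enough spare examples for this, and the heavy weights stay in $[1/3,1/2]$. In each such step,

$$\delta\le-\frac n2+\frac{4m}{100}+1\le-\frac m6 .$$

The previously active example receives a weight $x\le1/200$, so it contributes at least $1/(400x)$ to the numerator of (2.6). The denominator is at most $2/x_k$. The edge is thus at least $x_k/(800x)$, which equals $2^{-k}/800$ for $k\le k_0$ and $1/800$ afterwards. Both values are at least $\gamma$. At the end of these steps, $\mu\le1-m-Nm/6$.

From now on only the heavy weights change. They alternate between their current values $(w,w)$ and $(w(1+6\gamma),w(1-6\gamma))$. By (2.6), each edge is at least $3w\gamma\ge\gamma$. The values of $\delta$ alternate between $0$ and $72\gamma^2/(1-36\gamma^2)\le73\gamma^2$.

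Consequently $\mu_{T+1}\le1-m$ for all $T\le Nm/(438\gamma^2)$. A heavy example has $z_{T+1,i}<3$, so its margin is negative in all these rounds. Finally,

$$N\ge\log_2(1/\gamma)+m/2-14\ge(m+\ln(1/\gamma))/5 .\qquad\square$$

## 5 Boosting binary hypotheses

For separable divergences, the failure in Theorem 1 depends on confidence ratings.

**Theorem 4** *Every separable $F$ boosts when the weak hypotheses are binary.*

**Proof** Put $z^*=g(1/(2m))$. The distribution $d_{t+1}$ has mass $1/2$ on the examples with $u_{t,i}=1$, so one of them has weight at least $1/(2m)$. Applying (2.4) to it gives $\delta_t\ge\alpha_t-z^*$. If $\sum_{t\le T}\alpha_t\ge2z^*T$, then $\mu_{T+1}\ge z^*T-g(1/m)>0$. Otherwise (2.3) applies with $M=\max\{1,2z^*/\rho_F(\gamma)\}$, and every margin is at least $T\rho_F(\gamma)/2$ minus a constant. □

One might expect the same for any symmetric, strongly convex generator. This is false.

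**Theorem 5** *For $m=3865$ there are a generator $F$ and a set $U$ of nine binary hypotheses with the following properties.*

1. *$F$ is steep, invariant under permutations of the examples, and infinitely differentiable in the interior of $P_m$. Moreover, $\Delta_F\ge\Delta$.*
2. *A convex combination of members of $U$ equals $1/5$ in every component.*
3. *With the greedy weak learner for $U$, every edge exceeds $1/4$, and the training error exceeds $1/6$ after every round.*

We first describe the run. Divide the examples into five consecutive blocks, and define vectors $\mathbf a,\mathbf b,\mathbf c$ that are constant on blocks.

| Block | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| size | 215 | 430 | 860 | 1720 | 640 |
| $\mathbf a$ | $-1$ | $-1$ | $1$ | $1$ | $0$ |
| $\mathbf b$ | $-1$ | $1$ | $-1$ | $1$ | $0$ |
| $\mathbf c$ | $0$ | $0$ | $0$ | $0$ | $1$ |

The hypotheses are $u_t=\mathbf c+f_t$. The next table gives $f_t$ for all $t$, and numbers $\alpha_t$ and $\varepsilon_t$ for $t\ge3$.

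| $t \bmod 4$ | 1 | 2 | 3 | 0 |
|---|---|---|---|---|
| $f_t$ | $\mathbf a$ | $\mathbf b$ | $-\mathbf a$ | $-\mathbf b$ |
| $\alpha_t$ | $t+28$ | $t+24$ | $t+22$ | $t+22$ |
| $\varepsilon_t$ | $\frac3{4t+94}$ | $\frac4{4t+86}$ | $\frac6{4t+90}$ | $\frac5{4t+98}$ |

Note that $\varepsilon_3=1/17$ and $\varepsilon_t<1/17$ for $t>3$.

Each $d_t$ is constant on blocks, and $d_1$ is uniform. The distribution $d_2$ spreads mass $1/2$ uniformly over the examples of blocks 1–2, and mass $1/2$ uniformly over the rest. For $t\ge3$, block 5 has mass $\varepsilon_t$, and block $j\le4$ has mass

$$\tfrac14\big(1-\varepsilon_t+\tfrac14f_t(j)-\varepsilon_tf_{t-1}(j)\big),\tag{5.1}$$

where $f_t(j)$ is the value of $f_t$ on block $j$. For $t\ge3$ this gives

$$d_t\cdot u_r=\tfrac14+\varepsilon_t,\quad2\varepsilon_t,\quad-\tfrac14+\varepsilon_t,\quad0\qquad\text{for } r-t\equiv0,1,2,3\pmod 4.\tag{5.2}$$

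The edges of $u_1,\dots,u_4$ are $(515,343,-259,-87)/773$ on $d_1$, and $(0,193,96,-97)/483$ on $d_2$. So for every $t$ we have $d_{t+1}\cdot u_t=0$, and $u_t$ is the best of the four hypotheses on $d_t$, with edge above $1/4$.

The following lemma, proved in Appendix A, shows that a convex function can be fitted to this run. As before, $s_t=\sum_{r<t}\alpha_ru_r$. Logarithms of vectors are taken componentwise.

**Lemma 3** *There are $\alpha_1,\alpha_2,\kappa>0$ and numbers $G_t=O(t)$ such that $\theta_t=s_t+\kappa\ln d_t$ and $\ell_t(d)=G_t-\theta_t\cdot d$ satisfy the following.*

- *(a) For $t\ge2$, $s_t$ is negative on blocks 1 and 2.*
- *(b) The components of $d_t$ are nonincreasing and those of $\theta_t$ are nondecreasing. Components that are equal in $d_t$ are equal in $\theta_t$.*
- *(c) The components of $\theta_t$ are $O(t)$ on blocks 1–4 and $t^2/2+O(t)$ on block 5.*
- *(d) $\ell_t(d_t)-\ell_q(d_t)\ge\kappa(1/t+1/q)$ whenever $q\ne t$.*

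**Proof of Theorem 5** Split each block into five equal parts, numbered modulo 5. For each residue $l$, take the hypothesis that is $1$ on parts $l,l+1,l+2$ and $-1$ elsewhere. These five hypotheses average to $\mathbf 1/5$, and each has edge exactly $1/5$ on every $d_t$. Together with $u_1,\dots,u_4$ they form $U$. The greedy learner thus answers $d_t$ by $u_t$.

Let $\mathcal L_q$ be the set of distinct functions $G_q-\theta\cdot d$, where $\theta$ is a rearrangement of $\theta_q$. By (b) and the rearrangement inequality, $\ell_q$ is a largest member of $\mathcal L_q$ at every $d_t$. At $d_q$ it exceeds all other members by some $\tau_q>0$.

For each $q$, choose a smooth probability density with mean zero, supported on the numbers of absolute value at most $\min\{\tau_q/3,\kappa/(2q)\}$. Attach to each $\ell\in\mathcal L_q$ an independent random variable $\zeta_\ell$ with this density. Define

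$$F_0(d)=\mathbf E\,\sup_{q}\max_{\ell\in\mathcal L_q}(\ell(d)+\zeta_\ell),\qquad F(d)=\sum_id_i\ln d_i+\frac{F_0(d)}\kappa .$$

The function $F_0$ is convex and permutation invariant, and it is lower semicontinuous by Fatou's lemma. By (c), the members of $\mathcal L_q$ tend to $-\infty$ as $q\to\infty$, uniformly on compact subsets of the interior. So near any interior point only a fixed finite set of them matters. There $F_0$ is the convolution of a finite maximum with a smooth density, composed with an affine map. It is therefore finite and infinitely differentiable. The entropy term makes $F$ steep and gives $\Delta_F\ge\Delta$.

By (d) and the bounds on the $\zeta_\ell$, the supremum near $d_t$ is always attained by $\ell_t$. Hence $F_0=\ell_t$ near $d_t$, and $\nabla F(d_t)=-s_t/\kappa$ up to a multiple of $\mathbf 1$. Thus (2.1) holds with the multiplier $\alpha_t/\kappa$. The algorithm therefore produces the distributions $d_t$ and the margins $s_t/\kappa$. By (a), at least $645>m/6$ examples are misclassified after every round. □

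## 6 Boosting with a loss term

Kivinen and Warmuth [KW99] also proposed a softer update,

$$d_{t+1}=\operatorname*{argmin}_{d\in P_m}\big(\Delta_F(d,d_t)+\eta L(d\cdot u_t)\big),\tag{6.1}$$

of which the corrective update is the limit $\eta\to\infty$. Our examples show that passing to this limit can destroy the boosting property.

Let $L$ be convex and continuously differentiable on $[-1,1]$, zero at $0$ and positive elsewhere, and fix $0<\eta<\infty$. Then (2.1) holds with the vote $\alpha_t=\eta L'(d_{t+1}\cdot u_t)$, and these votes are bounded. Convexity gives $xL'(x)\ge L(x)$. Distinguishing whether $d_{t+1}\cdot u_t\le\gamma/2$ or not, we see that an edge of at least $\gamma$ implies

$$\Gamma_t\ge\min\{\rho_F(\gamma/2),\ \eta L(\gamma/2)\}.$$

By (2.3), the update (6.1) boosts whenever $\rho_F>0$. This includes the generators of Theorems 1 and 5.

For Itakura–Saito, take $L(x)=x^2$ and $\eta=1$. Then $\Gamma_t\ge\gamma^2/8$, we may use $M=16/\gamma^2$, and the divergence in (2.3) is at most $m\ln(4M)$. So $O(m\ln(2/\gamma)/\gamma^2)$ rounds suffice. The quadratic dependence on $m$ in Theorem 3 is therefore also caused by projecting exactly.

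## 7 Conclusions

We have determined which separable divergences make corrective projection within the simplex a boosting algorithm. For confidence-rated hypotheses the boundary is the Itakura–Saito divergence, whose worst-case number of rounds is quadratic in the sample size. For binary hypotheses all separable divergences work, but smoothness, symmetry and strong convexity together are not enough.

The class in Theorem 1 is infinite, and the generator in Theorem 5 was built for the purpose. We do not know whether a separable divergence can fail on a finite class of confidence-rated hypotheses, or which non-separable generators boost. The variants in [KW99] that project onto the simplex afterwards, or do not normalize at all, would need their own analysis.

## A Verifying the cycle

We prove Lemma 3. Put $G_1=0$. Let $G_{t+1}-G_t$ equal $\alpha_t/3$ for $t=1,2$, and $1$ for $t\ge3$. Define

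$$\sigma(t,q)=G_t-G_q+d_t\cdot(s_q-s_t).$$

Then

$$\ell_t(d_t)-\ell_q(d_t)=\sigma(t,q)-\kappa\Delta(d_t,d_q),\tag{A.1}$$

$$\sigma(t,q+1)-\sigma(t,q)=\alpha_qd_t\cdot u_q-(G_{q+1}-G_q).\tag{A.2}$$

Implied constants below do not depend on $t$ or $q$.

### A.1 The convexity inequalities

By (A.1), part (d) holds for all small $\kappa$ once we show that

$$\Delta(d_t,d_q)+1/t+1/q=O(\sigma(t,q))\qquad(q\ne t),\tag{A.3}$$

with $\sigma(t,q)$ positive.

First let $t,q\ge3$. Then $\sigma(t,q)$ does not depend on the first two rounds. For this calculation we may therefore use the tabulated formula for $\alpha_r$, and $G_{r+1}-G_r=1$, for all $r\ge1$. Let $r=t+4k$ with $k$ an integer. From (A.2), (5.2) and the table,

$$\sigma(t,r+4)-\sigma(t,r)=\tfrac14(\alpha_r-\alpha_{r+2})+\varepsilon_t(\alpha_r+2\alpha_{r+1}+\alpha_{r+2})-4=\varepsilon_t(16k+8).$$

Indeed, the tabulated numerator of $\varepsilon_t$ is $4-(\alpha_t-\alpha_{t+2})/4$, and its denominator is $\alpha_t+2\alpha_{t+1}+\alpha_{t+2}-8$. Since $\sigma(t,t)=0$, we get $\sigma(t,r)=8\varepsilon_tk^2$ for either sign of $k$.

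By (A.2), $\sigma(t,r-1)=\sigma(t,r)+1$. Also $\sigma(t,r+1)$ and $\sigma(t,r+2)$ are both at least $\sigma(t,r)+\alpha_r/4-2\ge\sigma(t,r)+1$. As $\varepsilon_t=\Theta(1/t)$, we conclude that

$$\sigma(t,q)=\Omega((q-t)^2/t),\qquad\text{and}\qquad\sigma(t,q)\ge1\ \text{ if }q\not\equiv t\pmod4.\tag{A.4}$$

For $q\ne t$ we have $(q-t)^2/t\ge\max\{1/t,1/(2q)\}$, which accounts for $1/t+1/q$ in (A.3). The relative entropy can be computed from the block masses, and the masses (5.1) lie in $[43/272,85/272]$.

- If $q\not\equiv t$, then $\Delta(d_t,d_q)\le\ln2+\varepsilon_t^2/\varepsilon_q=O(1+(q-t)^2/t)$.
- If $q\equiv t$, corresponding masses differ by at most $|\varepsilon_t-\varepsilon_q|=O(|q-t|/(tq))$. Bounding the relative entropy by the $\chi^2$ divergence gives $\Delta(d_t,d_q)=O((q-t)^2/(t^2q))$.

In both cases (A.4) implies (A.3).

Now let $j\in\{1,2\}$ and $q>j$. By (A.2),

$$\sigma(q,j)=\alpha_j(\tfrac13-d_q\cdot u_j)+\sigma(q,j+1),$$

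$$\sigma(j,q)=\alpha_j(d_j\cdot u_j-\tfrac13)+\sum_{r=j+1}^{q-1}\big(\alpha_rd_j\cdot u_r-(G_{r+1}-G_r)\big).$$

We have $d_q\cdot u_j\le1/4+1/17<1/3<d_j\cdot u_j$. With (A.4), the first identity shows that $\sigma(q,j)$ is positive and $\Omega(q)$.

The sum in the second identity does not involve $\alpha_1,\dots,\alpha_j$. Any four consecutive hypotheses add up to $4\mathbf c$, and $\alpha_r=r+O(1)$. So the sum grows like a positive multiple of $q^2$, and in particular it is bounded below. Choosing first $\alpha_2\ge27$ and then $\alpha_1\ge\alpha_2+30$ large enough makes $\sigma(j,q)$ positive and $\Omega(q)$ for all $q>j$.

Both $\Delta(d_j,d_q)$ and $\Delta(d_q,d_j)$ are $O(\ln q)$. This completes the proof of (A.3).

### A.2 The order of the components

For $t=1$, both $d_t$ and $s_t$ are constant. For $t=2$, each takes two values, and blocks 1–2 have the larger weight and a negative margin.

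For $t\ge3$, write $s_t=X_t\mathbf a+Y_t\mathbf b+S_t\mathbf c$, so that $X_3=\alpha_1$, $Y_3=\alpha_2$ and $S_t=\sum_{r<t}\alpha_r$. Rounds $4k+3,\dots,4k+6$ successively subtract $4k+25$ from $X$, subtract $4k+26$ from $Y$, add $4k+33$ to $X$, and add $4k+30$ to $Y$. Throughout these rounds,

$$X\ge\alpha_1+4k-25,\qquad\alpha_2-26\le Y\le\alpha_2+4k+4.$$

Hence $X_t\ge Y_t+1\ge2$. Both are $O(t)$, whereas $S_t=t^2/2+O(t)$. The margins of the five blocks are

$$-X_t-Y_t<-X_t+Y_t<X_t-Y_t<X_t+Y_t\le S_t,$$

with equality only for $t=3$. This proves (a) and (c).

The masses of blocks 1–4 differ by factors less than $2$, while their sizes double. So the weight per example strictly decreases along these blocks. On block 4 it is at least $43/(272\cdot1720)=1/10880$, and on block 5 it is at most $1/(17\cdot640)=1/10880$. Both bounds are attained for $t=3$, and the second is strict for $t>3$.

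Thus $d_t$ and $s_t$ are oppositely ordered and have the same ties, for every $t$. Among blocks 1–4, the nonzero differences of margins are at least $2$ and $\ln d_t$ is bounded. For $t>3$, the margin of block 5 exceeds that of block 4 by $\Omega(t^2)$, while $\|\ln d_t\|_\infty=O(\ln t)$. So for small $\kappa$, every $\theta_t$ is ordered like $s_t$, with the same ties. This proves (b). □
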